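# A short proof of the consistency of the s-shape in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The s-shape estimates a region from a random sample by the union of the occupied cells of a cubic lattice, whose cell size is computed from the sample. Ray Chaudhuri, Basu, Tan, Bhandari and Chaudhuri showed it to be consistent in $d$ dimensions when its resolution parameter satisfies $0<\delta<1/d$. We prove their theorem from a single probability estimate, in their setting of a bounded region with boundary of volume zero and a positive continuous density. The proof counts no cells, and the position of the lattice may depend on the data in any way. For the same regions and the same range of $\delta$, the estimate also gives almost sure convergence and covers discontinuous positive densities, the smoothed s-shapes, and each fixed member of the s-shape spectrum.

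*Keywords:* Set estimation; Consistency; s-shape; Data-dependent lattice; Unavoidable family

## 1. Introduction

Recovering a region from points scattered inside it is a basic task in image analysis and data visualization. A particularly cheap method is to lay a lattice of cubes over the data and keep the cubes that contain an observation. The result is the *s-shape*, introduced for planar dot patterns in [1]. Its consistency was studied in the plane in [2], and in higher dimensions in [3] and in the paper of Ray Chaudhuri et al. [4].

The main result of [4] is Theorem 4 there, of which Theorem 3 is the uniform case. It states that the s-shape is consistent under a positive continuous density when the cell side is $n^{-\delta}V_n^{1/d}$. Here $V_n$ is the volume of the bounding box of the $n$ observations and $0<\delta<1/d$.

The proof in [4] begins with uniform samples. It finds the asymptotic numbers of interior cells, boundary cells and interior observations, and then the expected proportion of empty cells. A general density is treated by repeating the calculation on the sets $\{1/m<f<m\}$, whose boundaries are assumed to have volume zero. The occupancy probabilities are computed as for a fixed lattice, although the lattice is built from the same observations.

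In the proof below, no probability is computed for any cell. We fix a point $x$ and consider $2^d$ small cubes with a corner at $x$. Wherever the lattice lies, the cell of $x$ contains one of them. The size of these cubes can be chosen from the first two observations, so the other $n-2$ observations are independent of them. The theorem then follows from one union bound.

### 1.1. Consistent set estimation and earlier work

Let $X_1,X_2,\dots$ be i.i.d. observations from a distribution $\wp$ carried by a set $\alpha\subset\mathbb R^d$. We write $\lambda$ for Lebesgue measure, and $\operatorname{int}(\alpha)$, $\operatorname{cls}(\alpha)$, $\partial\alpha$ for the interior, closure and boundary.

**Definition 1.** An estimator $\alpha_n^*$ based on $X_1,\dots,X_n$ is *consistent* if $E[\lambda(\alpha_n^*\,\Delta\,\alpha)]\to0$ as $n\to\infty$.

The prototype is the following result of Grenander [5], quoted only for comparison.

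**Theorem 1.** *Suppose $\wp$ is uniform on a bounded planar set whose boundary has area zero. If the non-random radii $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, the union of the discs of radius $\varepsilon_n$ about $X_1,\dots,X_n$ is consistent.*

Devroye and Wise [6] treated this estimator in $\mathbb R^d$ for general distributions. The usual argument for it bounds the probability of missing a fixed point and then integrates over the point. We keep that scheme. It does not apply directly to the s-shape, because the cell containing a fixed point is itself random.

To overcome this we borrow the idea of an *unavoidable family*: a finite collection of sets such that every admissible set through $x$ contains one of them. Pateiro-López and Rodríguez-Casal [7] use such families, with balls as the admissible sets, to study the $r$-convex hull. The contribution here is to apply the idea to lattice cells and to tie its scale to two observations, which removes all dependence on the lattice.

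Convergence rates for unions of occupied bins were studied by Baíllo and Cuevas [8]. We have not examined the proofs in [2,3,8], so our detailed comparison is with [4].

### 1.2. Plan of the paper

Section 2 recalls the estimators. Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 3.3 draw further consequences from the same estimate, and Section 3.4 shows that some condition on the boundary is needed. Section 4 is a summary.

## 2. The s-shape and related estimators

Throughout, $\alpha$ is a bounded Borel set, and $\wp$ has a density $f$ that vanishes outside $\alpha$. No connectedness is assumed. Distances are measured in the maximum norm, $D$ is the diameter of $\alpha$, and
$$\alpha^{\varepsilon}=\{x:\operatorname{dist}(x,\alpha)\le\varepsilon\}.$$

A lattice of side $s>0$ consists of the cells $a+s(k+[0,1)^d)$, $k\in\mathbb Z^d$. Its origin $a$ may be any random vector and may change with $n$. This includes a fixed origin, as well as the corner of the bounding box used by the algorithm of [4].

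**Definition 2.** The *s-shape* $H(s)$ is the union of the cells that contain at least one of $X_1,\dots,X_n$.

### 2.1. Smoothed versions

The *block* of a cell consists of that cell and its $3^d-1$ neighbours. The *dilation* of a union of cells consists of the cells whose block meets the union. Its *erosion* consists of the cells whose block lies inside the union. Dilation followed by erosion is *closing*, and the reverse order is *opening*. The two smoothed s-shapes of [4] are the closing of $H(s)$ and the opening of that closing, called the *clopen* version.

### 2.2. Cell size and the spectrum

Let $V_n$ be the volume of the smallest axis-parallel box containing $X_1,\dots,X_n$. For $n\ge2$ and $0<\delta<1/d$, put
$$s_n=n^{-\delta}V_n^{1/d},\qquad H_n=H(s_n).\tag{1}$$
Since $\wp$ has a density, $X_1$ and $X_2$ almost surely differ in every coordinate. Thus $V_2>0$ outside a null event, which we discard.

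The members of the *s-shape spectrum* are the sets $H_n^t=H(s_n^t)$, where $s_n^1=s_n$ and $s_n^{t+1}=n^{-\delta}\lambda(H_n^t)^{1/d}$.

## 3. Consistency

### 3.1. Points from a continuous density

Assume that $\lambda(\partial\alpha)=0$ and that $f$ is positive and continuous on $\operatorname{int}(\alpha)$. This is the setting of [4], where the boundary condition appears within the proof, just before Eq. (7).

The *corner cubes* of side $r$ at $x=(x_1,\dots,x_d)$ are the $2^d$ products $I_1\times\dots\times I_d$ in which each $I_j$ is $(x_j-r,x_j)$ or $(x_j,x_j+r)$. A point of an interval of length at least $2r$ is at distance at least $r$ from one of its ends. Applied in each coordinate, this shows that a cell of side $s\ge2r$ containing $x$ contains a corner cube. Hence, for every position of the lattice,
$$s\ge2r\ \text{ and each corner cube of side } r \text{ at } x \text{ contains an observation}\quad\Longrightarrow\quad x\in H(s).\tag{2}$$

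Put $r_n=\tfrac12 n^{-\delta}V_2^{1/d}$, which depends only on $X_1$ and $X_2$. Since $V_2\le V_n\le D^d$,
$$0<2r_n\le s_n\le Dn^{-\delta}.\tag{3}$$

Let $x\in\operatorname{int}(\alpha)$ and $c=f(x)/2$. By continuity and (3), for all large $n$ each corner cube of side $r_n$ at $x$ has $\wp$-measure at least $c\,r_n^d$. Given $X_1$ and $X_2$, these cubes are fixed, and $X_3,\dots,X_n$ are independent with law $\wp$. So (2) gives
$$P(x\notin H_n\mid X_1,X_2)\le 2^d\,(1-c\,r_n^d)^{n-2}\le 2^d\exp\!\big(-c\,2^{-d}V_2\,(n-2)\,n^{-d\delta}\big).\tag{4}$$
The right side tends to zero because $d\delta<1$. Taking expectations, $P(x\notin H_n)\to0$ by bounded convergence.

On the other hand, (3) gives $H_n\subset\alpha^{Dn^{-\delta}}\subset\alpha^D$. A point outside $\operatorname{cls}(\alpha)$ therefore lies outside $H_n$ for all large $n$.

Thus $P(x\in H_n\Delta\alpha)\to0$ for every $x$ outside the null set $\partial\alpha$. By Fubini's theorem and bounded convergence,
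$$E[\lambda(H_n\Delta\alpha)]=\int_{\alpha^D}P(x\in H_n\Delta\alpha)\,dx\longrightarrow0 .$$
This proves the following theorem, which contains Theorems 3 and 4 of [4].

**Theorem 2.** *Let $\alpha\subset\mathbb R^d$ be a bounded Borel set with $\lambda(\partial\alpha)=0$. Let the observations be i.i.d. with a density that vanishes outside $\alpha$ and is positive and continuous on $\operatorname{int}(\alpha)$. If $s_n=n^{-\delta}V_n^{1/d}$ with $0<\delta<1/d$, then $H(s_n)$ is a consistent estimator of $\alpha$, however the lattice is positioned.*

### 3.2. Points from an arbitrary positive density

The term "continuous distribution" in [4] might also be read as allowing a discontinuous density. The same proof covers that reading. Assume now only that $f>0$ almost everywhere on $\alpha$ and that $\lambda(\operatorname{cls}(\alpha)\setminus\alpha)=0$.

Lebesgue's differentiation theorem [9, Chapter 7] states that, for an integrable $f$ and almost every $x$,
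$$r^{-d}\int_{\|y-x\|\le r}|f(y)-f(x)|\,dy\longrightarrow0\qquad(r\to0).$$
So for almost every $x\in\alpha$, all corner cubes at $x$ of sufficiently small side $r$ have $\wp$-measure at least $f(x)r^d/2$. Continuity was used for nothing else. Hence (4) holds for almost every $x\in\alpha$ and all large $n$.

The right side of (4) is summable in $n$. For each such $x$, the Borel–Cantelli lemma, applied given $X_1$ and $X_2$, shows that almost surely $x\in H_n$ for all large $n$. Almost every point outside $\alpha$ is outside $\operatorname{cls}(\alpha)$, and so is eventually outside $H_n$.

By Fubini's theorem, with probability one the indicator of $H_n$ converges to that of $\alpha$ almost everywhere. All these sets lie in $\alpha^D$, so bounded convergence yields the next result.

**Theorem 3.** *Let $\alpha\subset\mathbb R^d$ be a bounded Borel set with $\lambda(\operatorname{cls}(\alpha)\setminus\alpha)=0$. Let the observations be i.i.d. with a density that vanishes outside $\alpha$ and is positive almost everywhere on $\alpha$. For $0<\delta<1/d$ and any positioning of the lattices, $\lambda(H_n\Delta\alpha)\to0$ almost surely and in expectation.*

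The condition on $\alpha$ holds whenever $\lambda(\partial\alpha)=0$. It also holds for every compact set, whatever its boundary.

### 3.3. Estimators derived from the s-shape

We keep the hypotheses of Theorem 3.

#### 3.3.1. Members of the spectrum

We show by induction on $t$ that $s_n^t\le C_tn^{-\delta}$ for a constant $C_t$, and that $\lambda(H_n^t\Delta\alpha)\to0$ almost surely. For $t=1$ these are (3) and Theorem 3.

Suppose both hold for $t$. Since $H_n^t\subset\alpha^{C_t}$, we may take $C_{t+1}=\lambda(\alpha^{C_t})^{1/d}$. Since $\lambda(H_n^t)\to\lambda(\alpha)>0$ almost surely, we almost surely have $s_n^{t+1}\ge2\rho_n$ for all large $n$, where
$$\rho_n=\tfrac14n^{-\delta}\lambda(\alpha)^{1/d}.$$

For almost every $x\in\alpha$ and all large $n$, the probability that some corner cube of side $\rho_n$ at $x$ is empty is at most $2^d\exp(-f(x)n\rho_n^d/2)$. This bound is summable, so by (2), almost surely $x\in H_n^{t+1}$ for all large $n$. The rest of Section 3.2 applies with $C_{t+1}$ in place of $D$, which completes the induction.

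#### 3.3.2. The closed and clopen versions

Write $H=H_n^t$ and $s=s_n^t$, and let $M$ be either smoothed version of $H$. Closing enlarges a set and opening shrinks it. Opening also preserves inclusions, and the opening of a set contains its erosion. Hence $M$ contains the erosion of $H$ and is contained in the dilation of $H$. In particular, $M\subset\alpha^{2s}$.

If $x\in\alpha\setminus M$, then $x$ is outside the erosion, so $x+sv\in\alpha^s\setminus H$ for some $v\in\{-1,0,1\}^d$. Translation invariance of $\lambda$ now gives
$$\lambda(M\Delta\alpha)\le\lambda(\alpha^{2s}\setminus\alpha)+3^d\big[\lambda(\alpha^s\setminus\alpha)+\lambda(\alpha\setminus H)\big].\tag{5}$$
As $\varepsilon\downarrow0$, we have $\lambda(\alpha^\varepsilon\setminus\alpha)\to\lambda(\operatorname{cls}(\alpha)\setminus\alpha)=0$. So the right side of (5) tends to zero almost surely, and it is bounded by a constant. We obtain the following result, which contains Theorems 5–7 of [4].

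**Theorem 4.** *Under the hypotheses of Theorem 3, fix $t\ge1$ and let $M_n$ be $H_n^t$, its closing, or its clopen version. Then $\lambda(M_n\Delta\alpha)\to0$ almost surely and in expectation.*

### 3.4. The role of the boundary condition

The boundary condition in Theorem 2 cannot simply be omitted, even for a uniform distribution on a connected open set. Let $d\ge2$ and
$$U=\bigcup_{k\ge1}\ \bigcup_{0\le j<2^k}\Big(j2^{-k},\ \big(j+\tfrac1{2k^2}\big)2^{-k}\Big).$$
Let $\alpha$ consist of the points of $(0,1)^d$ having some coordinate in $U$. It is a union of open slabs, and it is connected because slabs in different directions meet. The length of $U$ is at most $\pi^2/12<1$, so $\lambda(\alpha)<1$.

An interval of length $r$ in $(0,1)$ contains an open dyadic interval of length $2^{-k}\in(r/4,r/2]$. Under the uniform law on $\alpha$, every axis-parallel cube $Q\subset(0,1)^d$ of side $r$ therefore satisfies
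$$\wp(Q)\ge\frac{r^d}{8\,(\log_2(4/r))^2}.$$
For $r=r_n$, this lower bound multiplied by $n-2$ still tends to infinity. The argument for (4) then gives $P(x\in H_n)\to1$ for every $x\in(0,1)^d$. Hence
$$\liminf_{n\to\infty} E[\lambda(H_n\Delta\alpha)]\ge1-\lambda(\alpha)>0.$$

## 4. Summary and discussion

The consistency of the s-shape rests on the inclusion (2) and the estimate (4). The inclusion disposes of the position of the lattice, and the inequality $V_n\ge V_2$ disposes of the randomness of its side. The cell counts, the truncation of the density and the separate uniform case of [4] are no longer needed.

Two observations suffice because consistency requires only the order of magnitude of $s_n$. The bound $V_2$ can be very small, however, so (4) is not intended to give sharp rates. The error rate discussed in [4, Section 3.4] is a separate question and is not treated here.

## References

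[1] A. Ray Chaudhuri, B.B. Chaudhuri, S.K. Parui, A novel approach to computation of the shape of dot pattern and extraction of its perceptual border, Comput. Vision Image Understanding 68 (1997) 257–275.

[2] A. Ray Chaudhuri, A. Basu, S. Bhandari, B.B. Chaudhuri, An efficient approach to consistent set estimation, Sankhyā B 61 (1999) 496–513.

[3] A. Ray Chaudhuri, A. Basu, S. Bhandari, B.B. Chaudhuri, Consistent set estimation in k-dimensions: an efficient approach, in: Lecture Notes in Computer Science, vol. 1451, Springer, Berlin, 1998, pp. 667–676.

[4] A. Ray Chaudhuri, A. Basu, K. Tan, S. Bhandari, B.B. Chaudhuri, An efficient set estimator in high dimensions: consistency and applications to fast data visualization, Comput. Vision Image Understanding 93 (2004), doi:10.1016/j.cviu.2003.10.002.

[5] U. Grenander, Abstract Inference, Wiley, New York, 1981.

[6] L. Devroye, G.L. Wise, Detection of abnormal behavior via nonparametric estimation of the support, SIAM J. Appl. Math. 38 (1980) 480–488.

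[7] B. Pateiro-López, A. Rodríguez-Casal, Recovering the shape of a point cloud in the plane, TEST 22 (2013) 19–45; arXiv:1105.5945.

[8] A. Baíllo, A. Cuevas, Image estimators based on marked bins, Statistics 40 (2006) 277–288.

[9] W. Rudin, Real and Complex Analysis, third ed., McGraw-Hill, New York, 1987.
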